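# THE QUERY COMPLEXITY OF COMPUTING THE MINIMUM ERROR OF ε-OPTIMAL SOLUTIONS IN CONVEX MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum error $M=\min_x\max_i(f_i(x)-f_i^*)$ measures how far $n$ convex objectives are from having a common optimal solution. In this paper, we study how many first-order queries to individual objectives are needed to estimate $M$ within $\epsilon$ when the optimal values $f_i^*$ are unknown. Communication and other computation are not counted. For objectives with Lipschitz gradients, with the smoothness constant and the diameter of the constraint set normalized to one, we give a randomized algorithm whose expected number of queries is of order
$$n\epsilon^{-1/3}(\ln n)^{5/3}+n^{3/4}\epsilon^{-1/2}+n\epsilon^{-1/2}\min\{1,M/\epsilon\}^{1/2}.$$
We then prove that, on a ball of large dimension and for small $\epsilon$, this is optimal apart from the logarithmic factor, in the worst case over instances whose minimum error is at most any given value. Thus the cost of computing the minimum error depends on the minimum error itself. We obtain corresponding bounds for every Hölder exponent. For nonsmooth objectives, order $n\epsilon^{-2}$ queries are needed even to distinguish $M=0$ from $M\ge4\epsilon$.

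**Key words:** *multi-objective optimization, common optimal solutions, ideal point, oracle complexity, lower bounds*

**Mathematics Subject Classification:** *90C29, 90C25, 68Q25*

## 1 Introduction

A trade-off among several objectives is needed only if they conflict. Lou and Wang [10] asked how agents holding one convex objective each can check whether their objectives have a common optimal solution (COS). More generally, they asked how to compute the smallest error $M$ with which all objectives can be minimized at the same point. Their distributed subgradient algorithm minimizes a $p$-th power surrogate at the rate $O((\ln k)^2/\sqrt k)$. One of the two logarithms arises because the agents do not know the ideal point $(f_1^*,\dots,f_n^*)$, and each has to estimate its own component by a separate run.

In this paper, we ask how far the total number of function and subgradient evaluations can be reduced by any method. Since $M$ is defined through $n$ separate minimization problems, one may expect to pay for each of them in full. This is true for nonsmooth objectives. For smooth objectives it is false when $M$ is small compared with the accuracy. In that case, an agent that fails to finish its own minimization quickly finds a better starting point for all the other agents.

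To describe the results, let the objectives be convex with Hölder continuous subgradients of exponent $\nu\in[0,1]$ and constant $L$. Let the constraint set be compact and convex with diameter at most $R$. For an accuracy $0<\epsilon\le LR^{1+\nu}$ and for $\delta\ge0$, put
$$\begin{aligned}
\kappa&=LR^{1+\nu}/\epsilon, & \rho(\delta)&=\min\big\{1,\max\{n^{-1/2},\delta/\epsilon\}\big\},\\
A&=\kappa^{\frac{2}{3+3\nu}}, & B(\delta)&=\big(\kappa\,\rho(\delta)^\nu\big)^{\frac{2}{1+3\nu}}.
\end{aligned}\tag{1.1}$$
Our contributions are the following.

- We estimate the whole ideal point within $\epsilon$ by a deterministic algorithm with $O(n+nB(M))$ queries. We then estimate $M$ within $\epsilon$ with $O(nA(\ln n)^{5/3}+nB(M))$ expected queries. Both algorithms are always correct and need no prior information on $M$.
- For $\kappa\ge2^{12}$, $\delta\le\epsilon$ and a ball of large dimension, we prove the respective lower bounds $\Omega(n+nB(\delta))$ and $\Omega(nA+nB(\delta))$ on instances with $M\le\delta$. They hold for all randomized algorithms. The second one already holds for distinguishing $M\le\delta$ from $M\ge4\epsilon$.
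- In the same setting with $\nu=1$, distinguishing $M=0$ from $M\ge4\epsilon$ therefore takes $\Theta(n^{3/4}\sqrt\kappa)$ queries when $\kappa\ge n^{3/2}(\ln n)^{10}$. This is less than the cost of minimizing the objectives separately. The complexity rises to $\Theta(n\sqrt\kappa)$ if "$M=0$" is relaxed to "$M\le\epsilon$", or if the test must be deterministic.

Section 2 formulates the problems. Section 3 reviews related work and treats the ideal point, and Section 4 treats the minimum error. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation and Terminology

The norm $\|\cdot\|$ is Euclidean, $z'$ is the transpose of $z$, $\mathbf 1$ is the all-ones vector, and $t_+=\max\{t,0\}$. The projection $P_C$ onto a nonempty closed convex set $C$ satisfies
$$\|P_C(z)-u\|^2\le\|z-u\|^2-\|P_C(z)-z\|^2,\qquad u\in C.\tag{2.1}$$
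A linearization of a convex function $f$ at $y$ is a function $u\mapsto f(y)+v'(u-y)$ with $v\in\partial f(y)$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.2 The Minimum Error

Let $n\ge2$, and let $X\subset\mathbb R^m$ be a known nonempty compact convex set of diameter at most $R$. An *instance* is a family $f_1,\dots,f_n$ satisfying the following assumption, in which $L$ and $\nu\in[0,1]$ are known.

**Assumption 2.1.** Each $f_i:\mathbb R^m\to\mathbb R$ is convex, and $\|v-w\|\le L\|x-y\|^\nu$ whenever $v\in\partial f_i(x)$ and $w\in\partial f_i(y)$. Here $0^0=1$.

The case $\nu=0$ covers the setting of [10]. Indeed, a convex function whose subgradients on $X$ have norm at most $L/2$ can be replaced by the supremum of its linearizations at points of $X$. Define
$$f_i^*=\min_Xf_i,\qquad E(x)=\max_{i}\,(f_i(x)-f_i^*),\qquad M=\min_XE.$$
Following [10], a point $x\in X$ is *ε-optimal* if $E(x)\le\varepsilon$, and is a *COS* if $E(x)=0$.

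By rescaling, we assume in all algorithms and proofs that $L=R=1$, so that $\kappa=1/\epsilon\ge1$. If $\ell$ is a linearization of $f_i$ at $y$, then for all $u\in\mathbb R^m$ and $s>0$,
$$0\le f_i(u)-\ell(u)\le\|u-y\|^{1+\nu}\le s^{\nu-1}\|u-y\|^2+s^{1+\nu}.\tag{2.2}$$
The second inequality follows from the subgradient inequality at $u$. The third follows by considering $\|u-y\|\le s$ and $\|u-y\|>s$ separately.

### 2.3 Problem Formulation

A *query* is a pair $(i,x)$ with $x\in X$. Its answer is $f_i(x)$ and one subgradient of $f_i$ at $x$. An algorithm chooses its queries and its output as measurable functions of a random seed and the previous answers. Only queries are counted. Hence our lower bounds apply on every communication graph, even with a fusion center, while our upper bounds make no claim about communication.

For $0\le\delta\le\epsilon$ we consider three problems.

**(P1)** Answer "yes" if $M\le\delta$ and "no" if $M\ge4\epsilon$.

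**(P2)** Given that $M\le\delta$, find a $2\epsilon$-optimal solution.

**(P3)** Given that $M\le\delta$, find $w_1,\dots,w_n$ with $|w_i-f_i^*|\le\epsilon$ for all $i$.

For $\delta=0$, (P1) is the COS problem of [10] at finite accuracy. Any estimate $\hat M$ with $|\hat M-M|\le\epsilon$ solves (P1): answer "yes" exactly when $\hat M\le2\epsilon$.

## 3 Ideal Point Estimation

### 3.1 Literature Review on Min-Max Problems

Distributed methods for minimizing a maximum of given functions appear in [11, 17]. The closest complexity results also concern this problem, which is ours when the $f_i^*$ are known. For 1-Lipschitz functions, the authors in [3] proved the lower bound $\Omega(n\epsilon^{-2/3}+\epsilon^{-2})$, which was attained up to logarithms in [1]. For functions that are also 1-smooth, [3] gives the lower bound $\Omega(n\epsilon^{-1/3}+\sqrt{n/\epsilon})$, and [4] gives the upper bound $n\epsilon^{-1/3}+\epsilon^{-2}$ up to logarithms. These results do not account for the ideal point.

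Objectives with a COS are studied under the name of aligned multi-objective optimization in [6, 8]. The convergence guarantees for $E(x)$ in [8] are for algorithms that receive the $f_i^*$ as input. In minimax excess risk optimization [20], as in [10], each $f_i^*$ is estimated by its own run. With an optimal method for each objective [15], separate runs take $O(n\kappa^{2/(1+3\nu)})$ queries in our model. We are not aware of an earlier query bound that improves as $M$ decreases.

### 3.2 A Sequential Algorithm

We use a standard accelerated method [13, 15, 18]. Let $F=\max_{i\in J}(f_i-b_i)$, where $J$ is a nonempty index set and the $b_i$ are known constants. Let $\eta>0$, $\rho\in(0,1]$ and an integer $T\ge1$ satisfy
$$4\rho^\nu\le\eta\,T^{(1+3\nu)/2}.\tag{3.1}$$
Put $\Lambda=\eta T(T+1)/(4\rho)$ and $\theta_k=2/(k+1)$. Starting from $x_0=z_0=z\in X$, compute for $k=1,\dots,T$
$$\begin{cases}
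y_k=(1-\theta_k)x_{k-1}+\theta_kz_{k-1},\\
z_k=\arg\min_{u\in X}\{\ell_k(u)+\frac{2\Lambda}{k}\|u-z_{k-1}\|^2\},\\
x_k=(1-\theta_k)x_{k-1}+\theta_kz_k,
\end{cases}$$
where $\ell_k$ is the maximum of the linearizations of $f_i-b_i$, $i\in J$, at $y_k$. Write $\mathrm{AG}(F,z)=(x_T,z_T)$. Computing this pair and $F(x_T)$ takes $|J|(T+1)$ queries.

**Lemma 3.1.** *If $(x,z^+)=\mathrm{AG}(F,z)$, then for all $u\in X$,*
$$F(x)-F(u)\le\frac\eta\rho\big(\|u-z\|^2-\|u-z^+\|^2\big)+\eta\rho.\tag{3.2}$$
*In particular, $F(x)\le\min_XF+2\eta$ if $\rho=1$.*

*Proof.* Let $s=\rho T^{-3/2}$. By (3.1), $s^{\nu-1}\le\Lambda$ and $Ts^{1+\nu}\le\eta\rho$. Using (2.2), the convexity of $\ell_k\le F$, and then the strong convexity of the problem defining $z_k$, we get
$$\begin{aligned}
F(x_k)&\le\ell_k(x_k)+\Lambda\theta_k^2\|z_k-z_{k-1}\|^2+s^{1+\nu}\\
&\le(1-\theta_k)F(x_{k-1})+\theta_k\Big[\ell_k(z_k)+\tfrac{2\Lambda}{k}\|z_k-z_{k-1}\|^2\Big]+s^{1+\nu}\\
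&\le(1-\theta_k)F(x_{k-1})+\theta_kF(u)+\tfrac{4\Lambda}{k(k+1)}\big(\|u-z_{k-1}\|^2-\|u-z_k\|^2\big)+s^{1+\nu}.
\end{aligned}$$
Subtract $F(u)$, multiply by $k(k+1)$, sum over $k$ and divide by $T(T+1)$. □

In the following algorithm the agents work one after another and pass on a single point $z$.

**Algorithm 1** Ideal Point Estimation Algorithm

*Initialization:* Choose $z\in X$ and put $\eta=\epsilon/20$. Let $T$ be the least positive integer satisfying (3.1) with $\rho=n^{-1/2}$.

*Step 1:* Let $\rho$ be the largest number in $(0,1]$ satisfying (3.1). If $\rho=1$, each agent $i$ computes $(x,z^+)=\mathrm{AG}(f_i,z)$ and sets $w_i=f_i(x)$, and the algorithm stops.

*Step 2:* For $i=1,\dots,n$ in turn, agent $i$ repeats the following trial until it succeeds. Compute
$$(x,z^+)=\mathrm{AG}(f_i,z),\qquad(\tilde x,\tilde z)=\mathrm{AG}(f_i,x).$$
If $f_i(x)-f_i(\tilde x)\le3\eta\rho$, the trial succeeds and $w_i=f_i(\tilde x)$. Otherwise it fails and $z$ is replaced by $z^+$. Stop when agent $n$ succeeds. As soon as $n$ trials in total have failed with the current $T$, double $T$ and return to Step 1.

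### 3.3 A Complexity Result

**Theorem 3.2.** *On every instance, Algorithm 1 makes $O(n+nB(M))$ queries and returns numbers with $f_i^*\le w_i\le f_i^*+\epsilon/4$ for all $i$.*

*Proof.* Each $w_i$ is a value of $f_i$ on $X$, so $w_i\ge f_i^*$. If the algorithm stops in Step 1, the upper estimate follows from Lemma 3.1. Consider a successful trial. Applying (3.2) to its second run with $u=x$ gives
$$\frac\eta\rho\|x-\tilde z\|^2\le f_i(x)-f_i(\tilde x)+\eta\rho\le4\eta\rho,$$
so $\|x-\tilde z\|\le2\rho$. Since $X$ has diameter at most one, $\|u-x\|^2-\|u-\tilde z\|^2\le4\rho$ for every $u\in X$. Applying (3.2) to the same run with $u\in\arg\min_Xf_i$ yields
$$f_i(\tilde x)-f_i^*\le4\eta+\eta\rho\le\epsilon/4.$$

Next let $E(x^*)=M$, and consider a failed trial with $\rho\ge M/\eta$. Then
$$f_i(x)-f_i(x^*)\ge f_i(x)-f_i(\tilde x)-M>2\eta\rho.$$
By (3.2) for the first run,
$$\|x^*-z^+\|^2<\|x^*-z\|^2-\rho^2.\tag{3.3}$$
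The point $x^*$ is the same for all agents, and $\rho^2\ge1/n$ throughout. Hence $n$ failures cannot occur once $\rho\ge M/\eta$.

It follows that the algorithm stops at the latest with the first $T$ for which (3.1) holds with $\rho=\min\{1,20\rho(M)\}$. This $T$ is $O(1+B(M))$. Each value of $T$ is used for at most $2n$ trials, and thus for at most $4n(T+1)$ queries. Summing the geometric series completes the proof. □

**Remark 3.3.** Inequality (3.3) is the Fejér monotonicity familiar from projection methods [2]. Using a second run to certify near-stationarity is in the spirit of [14]. Here the two are combined so that every trial either certifies one $f_i^*$ or uses up part of a distance budget shared by all agents. Balancing $n$ successes against $\rho^{-2}$ failures gives $\rho=n^{-1/2}$, and hence the factor $n^{3/4}$ when $\nu=1$.

## 4 Minimum Error Estimation

Once the ideal point has been estimated, a min-max problem remains. The next two lemmas are an auxiliary variant of the method of [3, 4], which minimizes a softmax on small balls. We prove them because the bounds stated there are too large for our purpose. The inner step is adapted from dual coordinate ascent [16], and the outer step from accelerated level methods [9].

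Let $g_i=f_i-b_i$ with known constants $b_i$. For $\tau>0$ define
$$S(t)=\tau\ln\Big(\frac1n\sum_{i=1}^ne^{t_i/\tau}\Big),\qquad F(x)=S(g_1(x),\dots,g_n(x)).$$
The function $S$ is convex and nondecreasing, its gradient is a probability vector, and $\max_it_i-\tau\ln n\le S(t)\le\max_it_i$.

**Lemma 4.1.** *Let $Y\subseteq X$ be compact and convex, let $y\in Y$, and suppose $\|u-y\|\le r$ on $Y$, where $r>0$. Assume*
$$(2r)^{1+\nu}\le\tau,\qquad5(r/\sqrt n)^{1+\nu}\le\beta.\tag{4.1}$$
*With $O(n\ln n)$ expected queries one can find $v\in Y$ and affine functions $a=(a_1,\dots,a_n)$ such that $a_i\le g_i$ on $\mathbb R^m$ and $F(v)\le\min_{u\in Y}S(a(u))+3\beta$.*

*Proof.* Put $s=r/\sqrt n$, $\zeta=s^{1+\nu}$, $\Lambda=s^{\nu-1}$ and $\mu=\beta/r^2$. Then $5\zeta\le\beta$ and $\Lambda\le n\mu$. We maintain affine functions satisfying
$$a_i\le g_i\ \text{ on }\mathbb R^m,\qquad a_i\ge g_i-\tau\ \text{ on }Y.\tag{4.2}$$
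By (2.2) and (4.1), every linearization at a point of $Y$ satisfies (4.2). We start with the linearizations at $y$.

Let $H(u)=F(u)+\mu\|u-y\|^2$. Given $a$, let $v$ minimize $S(a(u))+\mu\|u-y\|^2$ over $Y$, and let $D\le\min_YH$ be the minimum value. This needs no query. Put $p=\nabla S(a(v))$ and $e_i=g_i(v)-a_i(v)\in[0,\tau]$. Since $\exp(t)\le1+2t$ on $[0,1]$,
$$0\le H(v)-D=\tau\ln\sum_ip_i\exp(e_i/\tau)\le2\sum_ip_ie_i.\tag{4.3}$$

One update is as follows. Draw $i$ with probability $(1+np_i)/(2n)$, and query the linearization $\ell$ of $g_i$ at $v$. Set
$$d=\nabla\ell-\nabla a_i,\qquad\sigma=\Big(\frac{\|d\|^2}{8\Lambda}-2\zeta\Big)_+,\qquad\theta=\frac1{2(1+np_i)}.$$
Replace $a_i$ by $a_i^+=a_i+\theta(\ell-a_i+\sigma)$, and leave the other components unchanged.

We check (4.2). For all $u,h\in\mathbb R^m$, (2.2) gives
$$a_i(u)+\ell(u)+d'h\le g_i(u-h)+g_i(u+h)\le2g_i(u)+2\Lambda\|h\|^2+2\zeta.$$
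Taking $h=d/(4\Lambda)$, and recalling that $a_i,\ell\le g_i$, we get $(a_i+\ell+\sigma)/2\le g_i$. Since $\theta\le1/2$, the function $a_i^+$ is a convex combination of this minorant and $a_i$. Moreover $a_i^+\ge(1-\theta)a_i+\theta\ell$. So (4.2) is preserved.

By the convexity of $S$ and the first-order optimality condition at $v$, for every $u\in Y$,
$$\begin{aligned}
S(a^+(u))+\mu\|u-y\|^2&\ge D+\mu\|u-v\|^2+p_i\theta\big(e_i+d'(u-v)+\sigma\big)\\
&\ge D+p_i\theta\Big(e_i+\sigma-\frac{p_i\theta\|d\|^2}{4\mu}\Big)\\
&\ge D+p_i\theta(e_i-2\zeta).
\end{aligned}$$
The last step uses $p_i\theta\le1/(2n)$ and $\Lambda\le n\mu$. Averaging over $i$ and using (4.3), the new minimum value satisfies
$$\mathbb E[D^+\mid a]\ge D+\frac{H(v)-D-4\zeta}{8n}.$$

Let $v_k,D_k$ refer to the state after $k$ updates, and put $\phi_k=\min_YH-\mathbb ED_k-4\zeta\ge-4\zeta$. Then
$$\phi_{k+1}\le\phi_k-\frac{\mathbb E[H(v_k)-D_k]-4\zeta}{8n}\le\Big(1-\frac1{8n}\Big)\phi_k.\tag{4.4}$$
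Since $\phi_0\le r^{1+\nu}\le n\zeta$, we have $\phi_K\le\zeta$ for $K=\lceil8n\ln n\rceil$. Choose $k$ uniformly from $\{K,\dots,K+40n-1\}$. Summing the first inequality of (4.4) over this range gives $\mathbb E[H(v_k)-D_k]\le5\zeta\le\beta$.

Hence $H(v_k)-D_k\le2\beta$ with probability at least $1/2$. We check this condition with $n$ queries and start again if it fails. When it holds, $F(v_k)\le D_k+2\beta\le\min_YS(a(\cdot))+3\beta$. □

**Lemma 4.2.** *Let $Z=\{u\in X\mid\max_ig_i(u)\le0\}$. With $O(nA(\ln n)^{5/3}+nB(0))$ expected queries one can either find $x\in X$ with $\max_ig_i(x)\le\epsilon/2$ or correctly conclude that $Z=\emptyset$.*

*Proof.* Linearize all $g_i$ at one point of $X$ and minimize the maximum of the linearizations over $X$. If the minimum is positive, then $Z=\emptyset$. Otherwise the minimizer $x$ satisfies $\max_ig_i(x)\le1$ by (2.2).

We now run one phase for each $\Delta=1,\frac12,\frac14,\dots$ with $\Delta>\epsilon/2$. A phase starts from $\max_ig_i(x)\le\Delta$, and either reaches $\max_ig_i(x)\le\Delta/2$ or shows that $Z=\emptyset$. Set
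$$N=\Big\lceil\max\Big\{\Big(\frac{16\ln n}{\Delta}\Big)^{\frac2{3+3\nu}},\Big(\frac{80}{\Delta\,n^{(1+\nu)/2}}\Big)^{\frac2{1+3\nu}}\Big\}\Big\rceil,$$
and $\tau=\Delta/(4\ln n)$, $\beta=\Delta/(16N)$, $r=N^{-3/2}$. These numbers satisfy (4.1).

Choose any $z\in X$. While $F(x)>\Delta/4$, let $\psi(u)=(1-1/N)x+u/N$, and apply Lemma 4.1 with
$$y=\psi(z),\qquad Y=\psi\big(\{u\in X\mid\|u-z\|\le N^{-1/2}\}\big).$$
If $F(v)\le F(x)-\beta$, replace $x$ by $v$. This can happen at most $12N$ times.

Otherwise $S(a(\cdot))>F(x)-4\beta$ on $Y$. Hence the closed convex set
$$C=\{u\in X\mid S(a(\psi(u)))\le F(x)-4\beta\}$$
has no point within distance $N^{-1/2}$ of $z$. It contains $Z$, because for $u\in Z$,
$$S(a(\psi(u)))\le F(\psi(u))\le(1-1/N)F(x)\le F(x)-4\beta.$$
If $C$ is empty, so is $Z$. If not, replace $z$ by $P_C(z)$. By (2.1), this decreases $\|z-u\|^2$ by more than $1/N$ for each $u\in Z$. After $N$ such projections we may conclude that $Z=\emptyset$.

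If the loop ends with $F(x)\le\Delta/4$, then $\max_ig_i(x)\le\Delta/2$. A phase thus uses Lemma 4.1 at most $13N$ times. Both terms defining $N$ grow geometrically over the phases, so the expected total number of queries is
$$O\Big(n\ln n\,\big[(\kappa\ln n)^{\frac2{3+3\nu}}+n^{-\frac1{1+3\nu}}B(0)\big]\Big).$$
The claim follows since $n^{-1/4}\ln n$ is bounded. □

**Algorithm 2** Adaptive Minimum Error Estimation Algorithm

*Step 1:* Obtain $w_1,\dots,w_n$ from Algorithm 1.

*Step 2:* Apply Lemma 4.2 with $b_i=w_i+\epsilon/4$. If it returns a point $\hat x$, output $\hat x$ and $\hat M=0$, and stop.

*Step 3:* Let $G=\max_i(f_i-w_i)$. Compute $(\hat x,z^+)=\mathrm{AG}(G,z)$ from any $z\in X$, with $\rho=1$, $\eta=\epsilon/4$ and the least $T$ satisfying (3.1). Output $\hat x$ and $\hat M=G(\hat x)$.

**Theorem 4.3.** *On every instance, Algorithm 2 makes $O(nA(\ln n)^{5/3}+nB(M))$ queries in expectation. Its output always satisfies $|\hat M-M|\le\epsilon$ and $E(\hat x)\le M+\epsilon$. In particular, it solves (P1) and (P2).*

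*Proof.* Theorem 3.2 gives $G\le E\le G+\epsilon/4$. If the algorithm stops in Step 2, then $G(\hat x)\le3\epsilon/4$, so $0\le M\le E(\hat x)\le\epsilon$. In Step 3, Lemma 3.1 gives $M-\epsilon/4\le G(\hat x)\le M+\epsilon/2$. Both guarantees follow in either case.

Steps 1 and 2 obey the query bound by Theorem 3.2 and Lemma 4.2. Step 3 is reached only if $Z=\emptyset$, which implies $M>\epsilon/4$ and $\rho(M)\ge1/4$. Its cost $O(n\kappa^{2/(1+3\nu)})$ is then $O(nB(M))$. □

**Remark 4.4.** Omitting Step 2 gives a deterministic algorithm with the same guarantees and $O(n\kappa^{2/(1+3\nu)})$ queries.

## 5 Lower Bounds

In this section $X=\{x\in\mathbb R^m\mid\|x\|\le1/2\}$. We first give two tools. The first is a smoothed maximum of the kind used for a single objective in [5, 7, 12]. For $\gamma>0$ and a vector $t$ of any finite length, let
$$\Phi(t)=\max\Big\{q't-\frac\gamma4\|q\|^2\ \Big|\ q\ge0,\ \mathbf 1'q\le1\Big\},$$
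with $\Phi=0$ for the empty vector.

**Lemma 5.1.** *The function $\Phi$ is convex and differentiable, and has the following properties.*

*(i) $(\max_jt_j-\gamma/4)_+\le\Phi(t)\le(\max_jt_j)_+$.*

*(ii) If $t(x)$ is affine with linear part of norm at most 2, and $0<\omega\le\gamma^\nu/8$, then $\omega\Phi(t(x))$ satisfies Assumption 2.1 with $L=1$.*

*(iii) If $t_l<0$ or $t_l<\max_jt_j-\gamma/2$, then $\partial\Phi/\partial t_l=0$. Deleting any set of such coordinates changes neither the value nor the other partial derivatives.*

*(iv) If $\max_jt_j>\gamma/2$ and $h\ge0$, then $\Phi(t+h\mathbf 1)=\Phi(t)+h$ and $\nabla\Phi(t+h\mathbf 1)=\nabla\Phi(t)$.*

*Proof.* The unique maximizer $q=\nabla\Phi(t)$ is the projection of $2t/\gamma$ onto the feasible set. Therefore
$$\|\nabla\Phi(t)-\nabla\Phi(\tilde t)\|\le2\min\{1,\|t-\tilde t\|/\gamma\}\le2\gamma^{-\nu}\|t-\tilde t\|^\nu,$$
which gives (ii). For (i), drop the quadratic term for the upper bound, and test $q=0$ and the coordinate vectors for the lower bound.

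In (iii), if $q_l>0$, the objective could be increased by decreasing $q_l$ or by moving weight from $l$ to a largest coordinate. So $q_l=0$. In (iv), both maximizers satisfy $\mathbf 1'q=1$, since otherwise adding weight to a largest coordinate would increase the objective. On that face the two objectives differ by $h$. □

The second tool is the usual random rotation argument, as in [3, 19].

**Lemma 5.2.** *Let $u_1,\dots,u_d$ be a uniformly random orthonormal system in $\mathbb R^m$. Suppose a process discloses some of these vectors one at a time and produces at most $Q+1$ points of $X$. Suppose that each of its decisions depends only on the vectors already disclosed and on independent randomness. If $m\ge d+80(Q+1)d/\gamma^2$, then with probability at least $19/20$,*
$$|u_j'x|<\gamma/4\quad\text{for every produced }x\text{ and every }u_j\text{ undisclosed when }x\text{ is produced}.\tag{5.1}$$

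*Proof.* By rotation invariance and induction on the disclosures, the undisclosed vectors are, given the past, a uniformly random orthonormal system in the orthogonal complement of the disclosed ones. Thus the conditional mean of $(u_j'x)^2$ is at most $1/(4(m-d))$. By Markov's inequality, each pair $(u_j,x)$ violates (5.1) with probability at most $4/(\gamma^2(m-d))$. There are at most $(Q+1)d$ pairs. □

**Theorem 5.3.** *Let $\kappa\ge2^{12}$ and $0\le\delta\le\epsilon$, and let $X$ be a ball of diameter $R$ whose dimension is sufficiently large in terms of $n$ and $\kappa$. Consider a randomized algorithm that succeeds with probability at least $2/3$ on every instance to which its problem applies.*

*(a) If it solves (P1) or (P2), its expected number of queries is $\Omega(nA+nB(\delta))$ on some instance with $M\le\delta$.*

*(b) If it solves (P3), its expected number of queries is $\Omega(n+nB(\delta))$ on some instance with $M\le\delta$.*

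*Proof.* We give two constructions with a common scheme. Each specifies an integer $T\ge1$, a random *base instance* with $M\le\delta$, and a random *altered instance*. Suppose that the algorithm makes at most $(n-1)T/400$ expected queries on every instance with $M\le\delta$, and put $Q=\lfloor(n-1)T/20\rfloor$. By Markov's inequality, it makes more than $Q$ queries on the base instance with probability at most $1/20$.

We simulate the algorithm for at most $Q$ queries by a process as in Lemma 5.2. The produced points are the query points and, for (P2), the output, which we may assume lies in $X$. The simulation may be *aborted*. We will verify that

- it is aborted with probability at most $1/5$;
- under (5.1), all answers given before an abort are the true answers for both instances.

Then, with probability at least $7/10$, condition (5.1) holds, there is no abort, and the algorithm stops with the same output on both instances. Call this event $\mathcal E$. The algorithm is correct on both instances with probability at least $1/3$. So we obtain a contradiction, and the lower bound $(n-1)T/400$, once we show that on $\mathcal E$ the output is wrong for one of them.

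*First construction: the term $nB(\delta)$.* Write $\rho=\rho(\delta)$ and let
$$T=\big\lfloor(2^{-13}\kappa\rho^\nu)^{\frac2{1+3\nu}}\big\rfloor.$$
Assume for now that $T\ge1$, and put
$$\gamma=\frac{\rho}{32\,T^{3/2}},\qquad\omega=32\epsilon\sqrt T,\qquad h=\frac1{4\sqrt T}.$$
Then $\omega\le\gamma^\nu/8$, $\omega T\gamma=\epsilon\rho$ and $\omega h=8\epsilon$. Take a uniformly random orthonormal system $u_{ij}$, $1\le i<n$, $1\le j\le T$. For $i<n$ define
$$t_{ij}(x)=(T+1-j)\gamma-u_{ij}'x,\qquad t_i=(t_{i1},\dots,t_{iT}),\qquad f_i(x)=\omega\Phi(t_i(x)).$$
For (P2) and (P3) let $f_n=0$. For (P1) let
$$f_n(x)=\int_0^{\|x\|}\min\{(s-1/16)_+,1/2\}\,ds.$$
This function is convex, and its gradient is 1-Lipschitz with norm at most $1/2$. So it satisfies Assumption 2.1. These functions form the base instance. In the altered instance, an independent uniform index $I\in\{1,\dots,n-1\}$ is drawn and $f_I$ is replaced by
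$$\tilde f_I(x)=\omega\big[\Phi(t_I(x)+h\mathbf 1)-h\big].$$

We first estimate the minimum errors. Put $\bar u_i=\sum_ju_{ij}$, so that $\|T\gamma\bar u_i\|=\rho/32$ and $\|h\bar u_i\|=1/4$. By Lemma 5.1(i), $f_i$ attains its minimum $0$ whenever $u_{ij}'x\ge T\gamma$ for all $j$. Likewise, $\tilde f_I$ attains its minimum $-8\epsilon$ whenever $u_{Ij}'x\ge T\gamma+h$ for all $j$. Both minima are attained in $X$. Since $\delta\le\epsilon$, there are two cases.

If $\rho=n^{-1/2}$, the point $x^0=T\gamma\sum_{i<n}\bar u_i$ has norm at most $1/32$ and is a COS of the base instance. When $f_n=0$, the point $x^0+h\bar u_I\in X$ is a COS of the altered instance.

If $\rho=\delta/\epsilon$, then $f_i(x)\le\omega T\gamma=\delta$ whenever $x$ is orthogonal to $u_{i1},\dots,u_{iT}$. Hence the origin is $\delta$-optimal for the base instance. When $f_n=0$, the point $(T\gamma+h)\bar u_I$ is $\delta$-optimal for the altered instance.

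So the base instance has $M\le\delta$, and for (P2) and (P3) the altered one does too. For (P1), the altered instance has $M\ge4\epsilon$. Indeed, if $\|x\|>1/8$, then $f_n(x)>2^{-9}\ge4\epsilon$. If $\|x\|\le1/8$, then $u_{Ij}'x\le h/2$ for some $j$, and Lemma 5.1(i) gives $\tilde f_I(x)+8\epsilon\ge\omega h/2=4\epsilon$.

The simulation is as follows. At the $j$-th query to an agent $i<n$, where $j\le T$, disclose $u_{ij}$ and answer with the value and gradient of $\omega\Phi(t_{i1}(x),\dots,t_{ij}(x))$. Answer all other queries according to the base instance. Abort when $u_{IT}$ is disclosed.

Without the abort rule, this process is independent of $I$, and at most $Q/T$ agents receive $T$ queries. So the abort probability is at most $1/20$.

Under (5.1), at the $j$-th query to agent $i$ we have $|u_{il}'x|<\gamma/4$ for all $l\ge j$. Therefore
$$t_{ij}(x)>3\gamma/4,\qquad t_{il}(x)<t_{ij}(x)-\gamma/2\quad(l>j).$$
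By Lemma 5.1(iii) and (iv), the answer is correct for $f_i$, and also for $\tilde f_I$ if $i=I$.

On $\mathcal E$ the common output is wrong for one instance. For (P1) this follows from the bounds on $M$. For (P3), the two optimal values of agent $I$ differ by $8\epsilon$. For (P2), the output $\hat x$ satisfies $|u_{IT}'\hat x|<\gamma/4$, so $\tilde f_I(\hat x)\ge0$ and its error in the altered instance is at least $8\epsilon$. This proves the bound $\Omega(nB(\delta))$ when $T\ge1$.

*Second construction: the term $nA$.* We adapt the chain of [3]. Let
$$T=\big\lfloor(2^{-12}\kappa)^{\frac2{3+3\nu}}\big\rfloor\ge1,\qquad\gamma=\frac1{8T^{3/2}},\qquad\omega=\frac{\gamma^\nu}8,$$
so that $3\omega\gamma/4\ge4\epsilon$. Take a uniformly random orthonormal system $u_1,\dots,u_T$, and put
$$y_0=4T\gamma,\qquad y_j=u_j'x\ \ (1\le j\le T),\qquad y_{T+1}=0,\qquad t_j=y_{j-1}-y_j-\gamma.$$
Draw owners $\iota_1,\dots,\iota_T$ independently and uniformly from $\{1,\dots,n-1\}$. For $i<n$ let $f_i=\omega\Phi((t_j)_{j\le T,\ \iota_j=i})$. Let $f_n=0$ in the base instance and $f_n=\omega\Phi(t_{T+1})$ in the altered one.

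The point $y_0\sum_ju_j$ has norm $1/2$ and is a COS of the base instance. The altered $f_n$ vanishes at the origin, so all optimal values are zero. Since $\sum_{j=1}^{T+1}t_j=(3T-1)\gamma\ge(T+1)\gamma$, every $x$ has some $t_j\ge\gamma$. By Lemma 5.1(i), the altered instance has $M\ge4\epsilon$. If $|u_T'x|<\gamma/4$, then $t_{T+1}<0$, and so $E(x)\ge4\epsilon$ in the base instance as well.

The simulation proceeds in stages $k=1,\dots,T$. In stage $k$ the vectors $u_1,\dots,u_{k-1}$ are disclosed. The first query to agent $\iota_k$ in this stage discloses $u_k$ and ends the stage. A query to $f_i$ in stage $k$ is answered using only its coordinates $t_j$ with $j\le k$. Abort when $u_T$ is disclosed. Under (5.1), $t_j<0$ for all $j>k$ at every query of stage $k$. So the answers are correct for both instances by Lemma 5.1(iii).

Fix the seed, all the vectors, and $\iota_1,\dots,\iota_{k-1}$. Until agent $\iota_k$ is queried, the queries of stage $k$ follow a sequence that does not depend on $\iota_k$. Hence stage $k$ is completed within $2Q/T$ of its own queries with probability at most $2Q/((n-1)T)\le1/10$. An abort requires at least $T/2$ such short stages. By Markov's inequality it has probability at most $1/5$.

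On $\mathcal E$, an output for (P1) is wrong for one instance. An output for (P2) has $|u_T'\hat x|<\gamma/4$ and is wrong for the base instance. This proves the bound $\Omega(nA)$ for (P1) and (P2).

*Conclusion.* For (P3), take all objectives equal to zero in the base instance, and alter $f_I$ to the constant $-8\epsilon$. The scheme with $T=1$, aborting at a query to $I$, gives the bound $\Omega(n)$. Finally, if $T=0$ in the first construction, then $B(\delta)\le2^{26}$, and $nB(\delta)$ is absorbed by $n$ or $nA$. □

**Remark 5.4.** Theorems 3.2 and 5.3 determine the complexity of (P3) up to a constant factor. For (P1), (P2) and the estimation of $M$, Theorem 4.3 matches Theorem 5.3 up to the factor $(\ln n)^{5/3}$ on the term $nA$. For $\nu=1$ and $\delta\le\epsilon$ the lower bound has order
$$n\kappa^{1/3}+n^{3/4}\sqrt\kappa+n\sqrt{\kappa\delta/\epsilon}.$$
The first term corresponds to the known cost of a min-max problem [3]. The other two are the cost of the unknown ideal point.

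**Remark 5.5.** For $\nu=0$, Theorem 5.3 and Remark 4.4 give the exact order $n\kappa^2$ for every $\delta\le\epsilon$. The hard instances are Lipschitz. So a method with a bounded number of queries per agent and iteration, such as that of [10], needs $\Omega(\kappa^2)$ iterations even for the COS problem. If the $f_i^*$ were known, $n\kappa^{2/3}+\kappa^2$ queries would suffice for Lipschitz objectives, up to logarithms [1]. The unknown optimal values cost one logarithm in the analysis of [10], but their effect on the best possible total number of queries is polynomial.

Algorithm 1 is deterministic, but the saving for the COS problem requires randomization. The proof adapts the adversary of [19].

**Proposition 5.6.** *Let $\nu=1$, $\delta=0$, and let $\kappa$ and $X$ be as in Theorem 5.3. Every deterministic algorithm for (P1) makes $\Omega(n\sqrt\kappa)$ queries on some instance with a COS.*

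*Proof.* For $n=2$ this follows from Theorem 5.3. For $n\ge3$, let $b=\lfloor(n-1)/2\rfloor$ and $T=\lfloor\sqrt{\kappa/768}\rfloor$. We construct orthonormal vectors $u_1,\dots,u_T$ and sets $J_i\subseteq\{1,\dots,T\}$. Put $y_0=1/(2\sqrt T)$, $y_j=u_j'x$, $y_{T+1}=0$, $t_j=y_{j-1}-y_j$, and
$$f_i=\frac18\sum_{j\in J_i}(t_j)_+^2\quad(i<n),\qquad f_n=0\ \text{ or }\ f_n=\frac18(t_{T+1})_+^2.$$
These functions are convex with 1-Lipschitz gradients.

Divide the first $bT$ queries into $T$ consecutive blocks of $b$ queries. Blocks are shorter or empty if the algorithm stops early. In block $j$, answer using only the terms with index less than $j$. After the block, choose $u_j$ orthogonal to the earlier vectors and to all query points so far. Put $j$ into $J_i$ for every $i<n$ that was not queried in the block.

At a query of block $j$ we have $t_l=0$ for $l>j$, and the queried objective does not contain term $j$. So all answers are correct for both choices of $f_n$.

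If $f_n=0$, then $y_0\sum_ju_j$ is a COS. For the other choice, all optimal values are still zero, and each $j\le T$ lies in at least half of the sets $J_i$. Since $\sum_{j=1}^{T+1}t_j=y_0$,
$$3E(x)\ge2\max_{i<n}f_i(x)+f_n(x)\ge\frac18\sum_{j=1}^{T+1}(t_j)_+^2\ge\frac{y_0^2}{8(T+1)}\ge\frac1{64T^2}\ge12\epsilon.$$
Thus $M\ge4\epsilon$ for this choice, and the algorithm cannot stop within $bT$ queries on the instance with $f_n=0$. □

## 6 Conclusions

We studied the number of first-order queries needed to compute the minimum error of convex objectives with Hölder continuous subgradients. In high dimension and at small accuracy, we determined it up to a logarithmic factor in $n$, including its dependence on the minimum error itself. For the ideal point the bounds match up to a constant. Nonsmooth objectives cost as much as separate minimization, whereas any positive Hölder exponent gives a saving when the objectives are numerous and have a COS. We have not determined whether the logarithmic factor in Theorem 4.3 is necessary, or how much communication is needed to attain these query bounds.

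## References

[1] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Stochastic bias-reduced gradient methods, in *Advances in Neural Information Processing Systems* 34, 2021.

[2] H.H. Bauschke and J.M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.* 38 (1996) 367–426.

[3] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: Near-optimal minimization of the maximal loss, in *Conference on Learning Theory*, 2021, pp. 866–882.

[4] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions, in *ACM-SIAM Symposium on Discrete Algorithms*, 2024, arXiv:2311.10886.

[5] J. Diakonikolas and C. Guzmán, Lower bounds for parallel and randomized convex optimization, arXiv:1811.01903.

[6] Y. Efroni, B. Kretzu, D. Jiang, J. Bhandari, Z. Zhu and K. Ullrich, Aligned multi objective optimization, arXiv:2502.14096.

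[7] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015) 1–14.

[8] B. Kretzu, K. Ullrich and Y. Efroni, Simple optimizers for convex aligned multi-objective optimization, arXiv:2509.05811.

[9] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Program.* 149 (2015) 1–45.

[10] Y. Lou and S. Wang, Distributed algorithms for computing the minimum error of ε-optimal solutions in multi-objective optimization, *Pac. J. Optim.* 14 (2018) 307–326.

[11] Z. Luo, L. Wang and X. Liu, Beyond finite-sum optimization: A primal-dual method for decentralized finite-max optimization, arXiv:2610.26555.

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer Academic Publishers, 2004.

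[14] Y. Nesterov, How to make the gradients small, *Optima* 88 (2012) 10–11.

[15] Y. Nesterov, Universal gradient methods for convex optimization problems, *Math. Program.* 152 (2015) 381–404.

[16] S. Shalev-Shwartz and T. Zhang, Stochastic dual coordinate ascent methods for regularized loss minimization, *J. Mach. Learn. Res.* 14 (2013) 567–599.

[17] K. Srivastava, A. Nedić and D. Stipanović, Distributed Bregman-distance algorithms for min-max optimization, in *Agent-Based Optimization*, Springer, 2013, pp. 143–174.

[18] P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.

[19] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, in *Advances in Neural Information Processing Systems* 29, 2016.

[20] L. Zhang, H. Bai, W.-W. Tu, P. Yang and Y. Hu, Efficient stochastic approximation of minimax excess risk optimization, in *International Conference on Machine Learning*, 2024.
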